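# Settling the Policy State by State: Optimal Regret with $\widetilde O(SH)$ Local Revisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-EarlySettled-Advantage (Li, Shi, Chen and Chi, 2021) freezes a reference value at each state, but never stops rewriting the table that selects its actions. We ask how nearly the policy itself can be frozen, state by state. Consider an episodic Markov decision process with $S$ states, $A$ actions, horizon $H$ and $T$ samples, and count one *revision* whenever the action distribution changes at one state and step. The best bounds we know for regret-optimal algorithms are $\widetilde O(H^2SA)$ revisions with deterministic policies and $\widetilde O(H^2S)$ with randomized ones.

We give an algorithm with regret $\widetilde O(\sqrt{H^2SAT}+\mathrm{poly}(S,A,H))$ that makes $\widetilde O(HS)$ revisions. This is optimal up to logarithmic factors, since installing a single policy already takes $\Omega(HS)$. The main tool is a thinning lemma: a running average of policies can be tracked by rare unbiased updates, and the resulting errors do not compound over the horizon. We also show that allowing only one revision per state forces a superpolynomial burn-in cost.

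## 1 Introduction

A tabular reinforcement learning (RL) agent holds one decision rule for each state and step. When these rules are stored or executed in different places, each change has to be written, sent or approved separately. It is then desirable that the rules settle quickly.

Li et al. (2021) showed that an auxiliary table, the reference value function, can be settled early, with each state locking its entry at its own time. Their Q-table, which determines the actions, is still updated after every transition. This paper studies state-by-state settlement for the decision rules.

### 1.1 Can the policy be settled too? A horizon barrier

The minimax regret is $\widetilde\Theta(\sqrt{H^2SAT})$; see Jin et al. (2018) and Domingues et al. (2021) for the lower bound. Two families of algorithms attain it with limited adaptivity. The bounds for both allow at least order $H$ revisions per state.

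**Q-learning with delayed updates.** Bai et al. (2019) introduced the total number of revisions under the name *local switching cost*. UCB-Advantage (Zhang et al., 2020) updates a Q-value when its visit count has grown by a factor of about $1+1/H$, which gives $\widetilde O(H^2SA)$ revisions. The factor is this close to one because the analysis pays for staleness multiplicatively at each step.

**Batched algorithms.** Zhang et al. (2022) replace the whole policy $O(H+\log\log T)$ times, which gives $\widetilde O(H^2S)$ revisions. They also show that $\widetilde\Omega(H)$ batches are necessary. A batched algorithm that makes fewer revisions must therefore leave most states untouched in most batches.

| Algorithm | Policies | Leading regret | Revisions |
|---|---|---|---|
| Bai et al. (2019) | deterministic | $\sqrt{H^3SAT}$ | $H^3SA$ |
| Zhang et al. (2020) | deterministic | $\sqrt{H^2SAT}$ | $H^2SA$ |
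| Li et al. (2021) | deterministic | $\sqrt{H^2SAT}$ | at most $T$ |
| Zhang et al. (2022) | randomized | $\sqrt{H^2SAT}$ | $H^2S$ |
| **This paper** | randomized | $\sqrt{H^2SAT}$ | $HS$ |
| Lower bound (Bai et al., 2019) | deterministic | $o(T)$ | $HSA$ |
| Lower bound (Theorem 3) | randomized | $o(T)$ | $HS$ |

*Table 1. Logarithmic factors are omitted. The first three algorithms are model-free and allow adversarial initial states. The algorithm of this paper has neither property.*

This leaves the following question.

> *Can a learner attain optimal regret, after a polynomial burn-in, while revising a typical state only polylogarithmically many times?*

### 1.2 A preview of the results

**Theorem 1 (informal).** *There is an algorithm with regret $\widetilde O(\sqrt{H^2SAT})$ for $T\ge\mathrm{poly}(S,A,H)$ that makes $\widetilde O(HS)$ revisions in total and $\widetilde O(A)$ at any one state.*

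The algorithm explores one step of the horizon at a time, following the running average of its exploration plans. Each state skips most updates of this average at random and enlarges the others so that it remains unbiased. An entropy inequality bounds the total effect of this noise by a logarithm, however many steps the trajectory has.

### 1.3 Related works

**Limited adaptivity.** Qiao et al. (2022) obtain $O(HSA\log\log T)$ changes of the whole deterministic policy, with regret $\widetilde O(\sqrt{H^4S^2AT})$. Zhang, Zheng and Xue (2025) combine an early-settled reference with a switching cost logarithmic in $T$.

**Exploration and elimination.** Several of our components are known. Covering states by policies that maximize their probabilities follows Jin et al. (2020). Step-by-step exploration in a model with rare transitions removed follows Qiao et al. (2022) and Zhang et al. (2022). Action elimination goes back to Even-Dar et al. (2006). Our final stage uses a logarithmic barrier on occupancy measures, as in Levy et al. (2023), with an induction in the style of Simchi-Levi and Xu (2022).

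**Sparsification.** Keeping an update with probability proportional to its importance is borrowed from online row sampling (Cohen et al., 2016). Controlling successive unbiased approximations by a truncated martingale is a device of Kyng and Sachdeva (2016). The new ingredient is Lemma 1, in particular its bound on the variance accumulated over the horizon.

## 2 Problem formulation

**Finite-horizon MDPs.** The Markov decision process (MDP) has unknown step-dependent transitions $P$ and unknown deterministic rewards $r\in[0,1]$. We call $x=(h,s)$ a *state at step $h$* and $z=(x,a)$ a *pair*. Every episode starts at a fixed state $x_1$. A start drawn from a fixed unknown distribution is covered by adding one step.

A policy $\pi$ assigns a distribution $\pi(\cdot|x)$ to each state, and actions are drawn from it with fresh randomness. Let $V^\pi,V^\star,Q^\star$ be the usual value functions, equal to zero after step $H$. Write $d^\pi(z)$ for the probability of visiting $z$. Define
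$$\Delta(z)=V^\star(x)-Q^\star(z),\qquad \sigma^2(z)=\mathrm{Var}_{x'\sim P(\cdot|z)}V^\star(x').$$
Then $V^\star(x_1)-V^\pi(x_1)=\sum_z d^\pi(z)\Delta(z)$.

**Regret and revisions.** The learner chooses a policy $\pi^k$ before each of $K$ episodes, and $T=KH$. We measure
$$\mathsf{Regret}(T)=\sum_{k=1}^K\big(V^\star(x_1)-V^{\pi^k}(x_1)\big),\qquad \mathsf{Rev}(x)=\#\{k<K:\pi^{k+1}(\cdot|x)\ne\pi^k(\cdot|x)\}.$$

**Notation.** Given $\delta\in(0,1)$, set $\iota=2\log(4SAT/\delta)$. The symbol $\lesssim$ hides absolute constants. For a measure $f$ on pairs, $f(x)=\sum_a f(x,a)$. For a kernel $p$ and a function $V$, we write $(pV)(z)=\sum_{x'}p(x'|z)V(x')$.

## 3 Algorithm and theoretical guarantees

### 3.1 Review: exploring one step at a time

The learner keeps a set $\mathcal A(x)$ of allowed actions at each state. A policy is *allowed* if it uses only these actions. The learner also builds a *trimmed model* $p$, which is an empirical kernel with rarely observed transitions set to zero. The missing mass ends the episode.

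Let $\rho(x)$ be the largest probability of visiting $x$ under $p$ among allowed policies. Call $x$ *reachable* if $\rho(x)>0$.

Suppose $p$ has been built on the steps before $t$. For each reachable $y$ at step $t$, take an allowed policy that attains $\rho(y)$ and is uniform over the allowed actions at step $t$. Break ties by a fixed rule. The *plan* $f^t$ is the sum of the occupancy measures of these policies under $p$, restricted to steps $1,\dots,t$.

Executing the plan yields samples at step $t$. However, consecutive plans may disagree at every earlier state.

### 3.2 The proposed algorithm: Thinned-Cover

**Averaging the plans.** For a reachable $x$ at step $h\le t$, put
$$F^t(x,a)=\sum_{\tau=h}^t f^\tau(x,a),\qquad \bar\pi^t(a|x)=\frac{F^t(x,a)}{F^t(x)}.$$
By construction, for $a\in\mathcal A(x)$,
$$\rho(x)\le F^t(x)\le SH\rho(x),\qquad F^t(x,a)\ge\rho(x)/A. \tag{1}$$
The rule $\bar\pi^h(\cdot|x)$ is uniform on $\mathcal A(x)$. For $t>h$, suppressing $x$,
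$$\bar\pi^t=(1-\eta^t)\bar\pi^{t-1}+\eta^t\mu^t,\qquad \eta^t=\frac{f^t(x)}{F^t(x)},\qquad \mu^t=\frac{f^t(x,\cdot)}{f^t(x)}.$$

**Motivation: why bias must be avoided.** By (1), each weight doubles only $O(\log(SAH))$ times, so one might update only upon doubling. Constant-factor errors in the rules can be fatal, however. If a symmetric walk on the integers is changed to move right with probability $(1+\gamma)/2$, its probability of being at the origin at an even time $H$ shrinks by the factor $(1-\gamma^2)^{H/2}$. We therefore use updates that are rare and exactly unbiased.

**Thinned updates.** For $t>h$ and reachable $x'$ at step $h+1$, define
$$f^t(x\to x')=\sum_a f^t(x,a)p(x'|x,a),\qquad I^t(x')=\sum_{z\text{ at step }h}F^t(z)p(x'|z).$$
The importance of an update is the largest share it contributes to the flow through $x$ or into a successor:
$$\ell^t(x)=\max\Big\{\eta^t(x),\ \max_{x'}\frac{f^t(x\to x')}{I^t(x')}\Big\}.$$
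Set $\alpha^t(x)=\min\{1,L\ell^t(x)\}$, where $L=C_L\iota^2$. The deployed rule is updated by
$$\tilde\pi^t=(1-\tilde\eta^t)\tilde\pi^{t-1}+\tilde\eta^t\mu^t,\qquad
\tilde\eta^t=\begin{cases}\eta^t/\alpha^t&\text{with probability }\alpha^t,\\0&\text{otherwise.}\end{cases}\tag{2}$$
All these coins are independent, and $\tilde\eta^t\le1$. If $f^t(x)=0$, nothing is updated.

Let $b=\lceil100H^2\iota\rceil$.

> **Subroutine Cover$(n)$**, for $n\ge b$.
>
> Discard the previous model, and make every deployed rule uniform on $\mathcal A(x)$. For rounds $t=1,\dots,H$:
>
> 1. Compute the plan $f^t$.
> 2. Apply (2) at every reachable state at steps before $t$.
> 3. Run the deployed policy $\tilde\pi^t$ for $12SAHn$ episodes.
> 4. For each reachable $y$ at step $t$ and each $a\in\mathcal A(y)$, read the **first** $N_0(y,a)=\lfloor n\rho(y)\rfloor$ transitions ever observed from $(y,a)$. *Keep* a transition if it occurs at least $b$ times among them. Set $p(\cdot|y,a)$ to the empirical frequency on kept transitions and to zero elsewhere.
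>
> If too few samples are available in step 4, *abort* and keep the current policy forever.

A kept transition from $x$ has $p$-probability at least $b/(n\rho(x))$. Consequently,
$$n\rho(x)\ge b\quad\text{and}\quad N_0(x,a)\ge\max\{b,\ n\rho(x)/2\}\qquad\text{for all reachable }x. \tag{3}$$

**Stage I: covering and elimination.** Initially all actions are allowed. Call Cover$(n)$ for $n=b,2b,4b,\dots$, ending with the first $n\ge n_\star:=\sqrt{S^3H^5K\iota/A}$.

After each call except the last, compute the following by backward induction on the reachable states:
$$\overline Q=r+p\overline V+\beta,\qquad \underline Q=r+p\underline V-\beta,\qquad
\beta(x)=2H\sqrt{\frac{\iota}{n\rho(x)}}+\frac{15HSb}{n\rho(x)}.$$
Here $\overline V$ and $\underline V$ are the maxima of $\overline Q$ and $\underline Q$ over allowed actions. Remove $a$ from $\mathcal A(x)$ if $\overline Q(x,a)<\underline V(x)$.

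**Stage II: doubling batches.** Freeze the set of kept transitions from the last call, and let $\mathcal Z$ be the set of allowed pairs at reachable states. For $i=1,2,\dots$, re-estimate the probabilities of the kept transitions from all samples so far. Let $q^\pi$ denote occupancy in this model, and put $J(\pi)=\sum_z q^\pi(z)r(z)$. Run, for $2^i$ episodes,
$$\nu_i\in\arg\max_{\pi\text{ allowed}}\Big\{J(\pi)+\frac{\varepsilon_i}{SAH}\sum_{z\in\mathcal Z}\log q^\pi(z)\Big\},\qquad
\varepsilon_i=C_\varepsilon\sqrt{\frac{H^3SA\iota}{2^i}}. \tag{4}$$
This is a concave maximization in $q^\pi$. The algorithm stops after $K$ episodes, whichever stage it is in.

### 3.3 Main results

**Theorem 2.** *Let $C_L$ and $C_\varepsilon$ be sufficiently large absolute constants. With probability at least $1-\delta$, Thinned-Cover satisfies*
$$\mathsf{Regret}(T)\lesssim\sqrt{H^2SAT\iota}+S^4AH^{11}\iota^2,\qquad
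\sum_x\mathsf{Rev}(x)\lesssim HS\iota^4,\qquad \max_x\mathsf{Rev}(x)\lesssim A\iota^4.$$

- *Regret.* The bound is minimax-optimal, up to logarithms, once $T\ge S^7AH^{20}$.
- *Revisions.* The average number per state is polylogarithmic in all parameters. When $A$ is bounded, the same holds at every state.
- *Batches.* The policy changes only at $O(H\iota)$ episodes, fixed in advance. The number of batches is therefore also optimal up to logarithms.

The next theorem shows that the total count is nearly optimal, and that the rules cannot be settled in a single write.

**Theorem 3.** *Let $A\ge2$.*

*(a) If a learner makes at most $S(H-1)/4$ revisions in expectation on every MDP, then its expected regret is at least $K(H-1)/4$ on some MDP.*

*(b) Let $d\ge20$ be a multiple of $4$, with $S>2^d$ and $H\ge2d$. If a learner revises each state at most once on every MDP, then for $8\le K\le\frac18(A/256)^{d/4}$ its expected regret is at least $T/8$ on some MDP.*

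Taking $A=S=2^d+1$ and $H=2d$ in (b) gives a burn-in cost of $S^{\Omega(\log S)}$.

## 4 Analysis

This section proves Theorem 2 from five lemmas. The lemmas and Theorem 3 are proved in the appendices.

### 4.1 Preliminaries: separating the plans from the coins

For each pair $z$, draw in advance an infinite i.i.d. *tape* of next states. The $j$-th visit to $z$ reads the $j$-th entry.

Consider an ideal planner for Stage I that reads the tapes directly and never aborts. The entries it requests are determined by the entries it has already read. Its models, plans and action sets are therefore functions of the tapes alone, and are independent of the coins in (2). The real planner agrees with it until the first abort. This is why step 4 ignores surplus samples.

Let $\widehat P_N$ be the empirical kernel of the first $N$ entries. By Bernstein's inequality and a union bound, with probability at least $1-\delta/4$, for all $z,x'$ and $N\le K$,
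$$|\widehat P_N-P|(x'|z)\le\sqrt{\frac{2P(x'|z)\iota}{N}}+\frac\iota N,\qquad
|(\widehat P_N-P)V^\star|(z)\le\sqrt{\frac{2\sigma^2(z)\iota}{N}}+\frac{H\iota}N. \tag{5}$$

Next, apply the Chernoff bound conditionally on the history at the start of each round or batch. With probability at least $1-\delta/4$, every completed round or batch, of $k$ episodes with policy $\pi$, satisfies
$$\#\{\text{visits to }z\}\ge kd^\pi(z)/2-\iota\qquad\text{for all }z. \tag{6}$$

### 4.2 Key properties of the thinned policy and the trimmed model

**The thinned policy.** In the first two lemmas, the tapes are fixed and we consider one call of the ideal planner with $n\le K$. Probabilities refer to the coins. A call with $n>K$ never finishes its first round, so it uses no coins.

**Lemma 1 (thinning).** *With probability at least $1-\delta/(4K)$, for every round $t$ and every reachable $y$ at step $t$, the policy $\tilde\pi^t$ visits $y$ under $p$ with probability at least $\rho(y)/(2SH)$.*

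**Lemma 2.** *With probability at least $1-\delta/(4K)$, rule (2) makes $O(HS\iota^3)$ revisions in total and $O(A\iota^3)$ at each state.*

**The trimmed model.** For a call with parameter $n$, let $d_\circ^\pi(z)\le d^\pi(z)$ be the true probability of reaching $z$ using only kept transitions. Define
$$G(\pi)=\sum_z d_\circ^\pi(z)\Delta(z),\qquad \xi=\frac{S^2Hb}{n}.$$

**Lemma 3.** *Assume (5). Let $\hat p$ estimate the kept transitions from the first $N(z)$ samples, where $N_0(z)\le N(z)\le K$, and vanish elsewhere. Let $q^\pi$ and $J(\pi)$ be occupancy and value under $\hat p$. For every allowed $\pi$:*

*(a) $\frac23d_\circ^\pi\le q^\pi\le\frac32d_\circ^\pi$. During round $t$, this holds on steps $1,\dots,t$.*

*(b) $V^\star(x_1)-V^\pi(x_1)\le G(\pi)+9H\xi$.*

*(c) $J(\pi)=V^\star(x_1)+\sum_z q^\pi(z)(e(z)-\Delta(z))$, where $e=(\hat p-P)V^\star$. At every allowed pair $z=(x,a)$ with $x$ reachable,*
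$$|e(z)|\le\sqrt{\frac{2\sigma^2(z)\iota}{N(z)}}+\frac{15HSb}{n\rho(x)}.$$

**Lemma 4.** *Assume (5). No optimal action is ever removed. After the elimination following Cover$(n)$, every allowed policy satisfies*
$$V^\star(x_1)-V^\pi(x_1)\lesssim H^3\sqrt{S\iota/n}+H^2\xi.$$

**Lemma 5.** *Assume (5) and (6). Every batch of Stage II satisfies $V^\star(x_1)-V^{\nu_i}(x_1)\lesssim\varepsilon_i$.*

### 4.3 Main steps of the proof

We work on the event that (5), (6) and the conclusions of Lemmas 1 and 2 hold for all calls. It has probability at least $1-\delta$.

**Step 1: the algorithm does not abort.** Suppose it has not aborted before round $t$. Lemmas 1 and 3(a) show that each allowed pair $(y,a)$, with $y$ reachable at step $t$, has true probability at least $\rho(y)/(3SAH)$. By (6) and (3), the round supplies at least $2n\rho(y)-\iota\ge n\rho(y)$ samples of this pair. Step 4 of the subroutine therefore succeeds.

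**Step 2: counting revisions.** There are $O(\iota)$ calls and $O(\iota)$ batches in Stage II. Starting a call or a batch revises each state at most once. Adding the counts from Lemma 2 gives both revision bounds.

**Step 3: regret in Stage I.** The first call costs at most $12SAH^3b\lesssim SAH^5\iota$. By Lemma 4, the call with parameter $2n$ costs at most a constant times
$$SAH^2n\Big(H^3\sqrt{\frac{S\iota}{n}}+\frac{S^2H^5\iota}{n}\Big)=S^{3/2}AH^5\sqrt{n\iota}+S^3AH^7\iota.$$
Here $n<n_\star$. The first terms sum geometrically, and
$$S^{3/2}AH^5\sqrt{n_\star\iota}=(H^3SAK\iota)^{1/4}(S^4AH^{11}\iota)^{1/2}\le\sqrt{H^3SAK\iota}+S^4AH^{11}\iota.$$
The second terms sum to $O(S^3AH^7\iota^2)$.

**Step 4: regret in Stage II.** By Lemma 5, this stage costs $O(\sum_i2^i\varepsilon_i)=O(\sqrt{H^3SAK\iota})$. Substituting $T=KH$ completes the proof. ∎

## 5 Discussion

Optimal regret is compatible with rewriting the policy only polylogarithmically many times over. Exploration still needs about $H$ batches, but an average batch touches only $\widetilde O(S)$ of the $SH$ decision rules. Several questions remain.

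- Thinned-Cover is model-based, assumes a fixed initial distribution, and has a much larger burn-in than the $SAH^{10}$ of Li et al. (2021). We do not know whether $\widetilde O(HS)$ revisions can be combined with their other guarantees.
- For large $A$, the polylogarithmic bound holds on average over states. Whether it can hold at every state is open.
- Our policies are randomized. For deterministic policies, the result does not close the gap between $HSA$ and $H^2SA$ in Table 1.

## Appendix A: Freedman's inequality

We use the following form (Freedman, 1975). Suppose martingale differences $X_i$ satisfy $|X_i|\le R$, and their conditional variances sum to at most $W$ almost surely. Then, for $u>0$,
$$\Pr\Big(\Big|\sum_iX_i\Big|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2W+2Ru/3}\Big).$$

## Appendix B: Proofs for the thinned policy

All states in this appendix are reachable. Since $\eta^j(x)\le\log(F^j(x)/F^{j-1}(x))$, (1) gives, for $x$ at step $h$,
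$$\sum_{j>h}\eta^j(x)\le\log(SH). \tag{7}$$

### B.1 Proof of Lemma 1

Fix the round $t$, and omit the superscript $t$ from $F,I,\bar\pi,\tilde\pi$.

**Step 1: a conserved flow.** For $x'$ at step $h+1\le t$, flow conservation within each plan gives
$$I(x')=F(x')+\sum_{x}f^h(x\to x')\ge F(x').$$
Here $f^h(x\to x')$ is defined by the same formula as for later plans. Put $\kappa(x')=F(x')/I(x')\le1$ and $p^\kappa(x'|z)=\kappa(x')p(x'|z)$.

Start a mass $Z=F(x_1)\le SH$ at $x_1$ and move it with $p^\kappa$. Under $\bar\pi$, induction on the step shows that the mass at $x$ is exactly $F(x)$. Let $\widetilde F(x)$ be the mass under $\tilde\pi$.

Since $p^\kappa\le p$, the policy $\tilde\pi$ visits $x$ under $p$ with probability at least $\widetilde F(x)/Z$. By (1), it suffices to prove
$$|\widetilde F(y)-F(y)|\le F(y)/2\qquad\text{for every }y\text{ at steps }1,\dots,t. \tag{8}$$

**Step 2: a martingale decomposition.** Fix $y$ at step $g\le t$. Let $v(x)$ be the probability of reaching $y$ from $x$ under $(\bar\pi,p^\kappa)$. For every $h\le g$,
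$$\sum_{x\text{ at step }h}F(x)v(x)=F(y). \tag{9}$$

For $x$ at step $h<g$ and $h\le j\le t$, define
$$u_j=\sum_a\mu^j(a|x)(p^\kappa v)(x,a),\qquad v_j=\sum_a\bar\pi^j(a|x)(p^\kappa v)(x,a).$$
We suppress $x$ in these quantities and in $f^j,F^j,\eta^j,\alpha^j,\ell^j$. Terms with $f^j=0$ are omitted. Then $F^jv_j=\sum_{i=h}^jf^iu_i$ and $v_t=v(x)$.

The two update rules imply
$$\tilde\pi^j-\bar\pi^j=(1-\tilde\eta^j)(\tilde\pi^{j-1}-\bar\pi^{j-1})+(\tilde\eta^j-\eta^j)(\mu^j-\bar\pi^{j-1}).$$
Unroll this identity from $\tilde\pi^h=\bar\pi^h$, and telescope $\sum_{x\text{ at step }h}\widetilde F(x)v(x)$ over $h$. The result is
$$\frac{\widetilde F(y)-F(y)}{F(y)}=\sum_{h<g}\ \sum_{x\text{ at step }h}\ \sum_{j=h+1}^tX_{x,j},$$
where
$$X_{x,j}=\frac{\widetilde F(x)R_{x,j}(\tilde\eta^j-\eta^j)(u_j-v_{j-1})}{F(y)},\qquad R_{x,j}=\prod_{i=j+1}^t(1-\tilde\eta^i).$$

Reveal the coins in increasing order of the step and, within each state, in *decreasing* order of $j$. Both $\widetilde F(x)$ and $R_{x,j}$ are then known before coin $(x,j)$ is revealed. Hence
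$$X'_{x,j}=X_{x,j}\,\mathbf 1\big\{\widetilde F(x)\le2F(x),\ R_{x,j}\le2F^j/F(x)\big\}$$
are martingale differences. They vanish when $\alpha^j=1$.

**Step 3: bounding the increments.** Suppose $\alpha^j=L\ell^j<1$, so that $\eta^j\le\ell^j\le1/2$. The definition of $\ell^j$, the inequality $I^j\le I$ and (9) give
$$f^ju_j=\sum_{x'}f^j(x\to x')\kappa(x')v(x')\le\ell^j\sum_{x'}F(x')v(x')=\ell^jF(y).$$
Moreover,
$$f^jv_{j-1}=\frac{\eta^j}{1-\eta^j}F^{j-1}v_{j-1}\le2\ell^jF(x)v(x)\le2\ell^jF(y).$$
Thus $(f^j/\alpha^j)(u_j+v_{j-1})\le3F(y)/L$.

We also have $|\tilde\eta^j-\eta^j|\le\eta^j/\alpha^j$ and $\mathrm{Var}(\tilde\eta^j)\le(\eta^j)^2/\alpha^j$. Therefore, with $0/0=0$,
$$|X'_{x,j}|\le\frac{12}L,\qquad
\mathbb E\big[(X'_{x,j})^2\mid\text{past}\big]\le\frac{48}{LF(y)}\cdot\frac{f^j(u_j-v_{j-1})^2}{u_j+v_{j-1}}. \tag{10}$$

**Step 4: entropy bounds the total variance.** Let $\phi(w)=w\log w$, with $\phi(0)=0$, and set
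$$B_{x,j}=f^j\phi(u_j)+F^{j-1}\phi(v_{j-1})-F^j\phi(v_j).$$
Convexity gives $B_{x,j}\ge0$. Between $u_j$ and $v_{j-1}$ we have $\phi''\ge1/(u_j+v_{j-1})$. When $\eta^j\le1/2$, it follows that
$$B_{x,j}\ge F^j\,\frac{\eta^j(1-\eta^j)(u_j-v_{j-1})^2}{2(u_j+v_{j-1})}\ge\frac{f^j(u_j-v_{j-1})^2}{4(u_j+v_{j-1})}. \tag{11}$$

The sum over $j$ telescopes:
$$\sum_{j=h+1}^tB_{x,j}=\sum_{j=h}^tf^j\phi(u_j)-F(x)\phi(v(x)).$$
Jensen's inequality, with the missing mass placed at zero, gives
$$f^j\phi(u_j)\le\sum_{x'}f^j(x\to x')\kappa(x')\phi(v(x')).$$
Write $\Phi_h=\sum_{x\text{ at step }h}F(x)\phi(v(x))$. Since $I(x')\kappa(x')=F(x')$, the terms $B_{x,j}$ at step $h$ sum to at most $\Phi_{h+1}-\Phi_h$.

At step $g$, the function $v$ is an indicator, so $\Phi_g=0$. Also $v(x_1)=F(y)/Z$. A second telescoping yields
$$\sum_{x,j}B_{x,j}\le F(y)\log\frac Z{F(y)}\le F(y)\iota,$$
where we used $F(y)\ge\rho(y)\ge1/K$, by (1) and (3).

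By (10) and (11), the conditional variances sum to at most $192\iota/L$. Freedman's inequality now gives $|\sum X'_{x,j}|\le1/2$, except with probability $2e^{-cL/\iota}$ for an absolute constant $c>0$.

**Step 5: removing the truncation.** Since $F^j/F(x)=\prod_{i=j+1}^t(1-\eta^i)$,
$$\frac{R_{x,j}}{F^j/F(x)}\le\exp\Big(\sum_{j<i\le t:\ \alpha^i<1}\frac{\eta^i-\tilde\eta^i}{1-\eta^i}\Big).$$
The summands are independent, centered and bounded by $2/L$. By (7), their variances sum to at most $4\iota/L$. The ratio is therefore at most $2$, except with probability $2e^{-cL/\iota}$.

For $C_L$ large, a union bound makes this estimate and that of Step 4 hold for all $t,y,x,j$ with probability at least $1-\delta/(4K)$.

On this event, (8) follows by induction on $g$. It is trivial for $g=1$. If it holds at all earlier steps, every truncation indicator for $y$ equals one, and Step 4 gives (8) at $y$. ∎

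### B.2 Proof of Lemma 2

For $x'$ at step $h+1\le t$,
$$\sum_x\frac{f^t(x\to x')}{I^t(x')}\le\frac{f^t(x')}{F^t(x')}=\eta^t(x').$$
The right side equals one when $t=h+1$. Bounding the maxima in $\ell^t$ by sums and using (7) gives
$$\sum_x\sum_t\ell^t(x)\le SH\big(1+2\log(SH)\big).$$

At a single state, both terms in $\ell^t(x)$ are at most $\max_{a\in\mathcal A(x)}f^t(x,a)/F^t(x,a)$. Applying the argument for (7) to each action gives $\sum_t\ell^t(x)\le A\log(SAH)$.

The revision counts are bounded by sums of independent Bernoulli variables with means $\alpha^t(x)\le L\ell^t(x)$. The Chernoff bound and a union bound finish the proof. ∎

## Appendix C: Proofs for the trimmed model

### C.1 Proof of Lemma 3

Inequality (5) implies $\widehat P_N\le2P+2\iota/N$ and $P\le2\widehat P_N+4\iota/N$ for each transition.

A kept transition therefore has $N_0P\ge b/3$. For $N\ge N_0$, its relative error is at most $\sqrt{6\iota/b}+3\iota/b\le1/(3H)$. Multiplying along paths proves (a). Applied to $\hat p=p$, part (a) also gives $d_\circ^\pi(x)\le\frac32\rho(x)$.

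A dropped transition has $P\le3b/N_0$ and $\widehat P_N\le7b/N_0$. By (3), the true probability of ever taking one is at most
$$\sum_{x\text{ reachable}}\frac32\rho(x)\frac{6Sb}{n\rho(x)}\le9\xi.$$
The expected sum of the gaps after that transition is at most $H$. This proves (b).

Finally, telescoping gives $J(\pi)-V^\star(x_1)=\sum_zq^\pi(z)\big(r(z)+(\hat pV^\star)(z)-V^\star(x)\big)$. The bracket equals $e(z)-\Delta(z)$. By (5),
$$|e(z)|\le\sqrt{2\sigma^2(z)\iota/N}+H\iota/N+7HSb/N_0,$$
and (3) gives (c). ∎

### C.2 Proof of Lemma 4

Suppose all optimal actions are allowed before the call. Lemma 3(c) gives $|e(x,a)|\le\beta(x)$ for the model $p$. Backward induction then yields $\underline Q\le Q^\star\le\overline Q$, so optimal actions survive.

Let $W(x)=\max_a(\overline Q-\underline Q)(x,a)$, where maxima range over the actions allowed before elimination. Then $\overline V-\underline V\le W$ and
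$$W(x)\le2\beta(x)+\max_a(pW)(x,a).$$
A surviving action has $\overline Q(x,a)\ge\underline V(x)$, and hence $\Delta(x,a)\le\overline V(x)-\underline Q(x,a)\le2W(x)$.

Follow $\pi$ until step $h$, and then follow the actions that maximize $pW$. This shows that
$$\sum_{x\text{ at step }h}q^\pi(x)W(x)\le2\max_{\pi'}\sum_xq^{\pi'}(x)\beta(x)\lesssim H^2\sqrt{S\iota/n}+H\xi.$$
The last bound uses $q^{\pi'}\le\rho$ and $\sum_x\sqrt{q^{\pi'}(x)}\le\sqrt S$ at each step. Sum over $h$ and apply Lemma 3(a) and (b). ∎

### C.3 Proof of Lemma 5

We have $0\le(PV^\star)(x,a)\le V^\star(x)\le H$. Telescoping therefore gives, for every policy,
$$\sum_zd^\pi(z)\sigma^2(z)\le\sum_zd^\pi(z)\big(V^\star(x)^2-(PV^\star)(z)^2\big)\le2HV^\star(x_1)\le2H^2.$$

Let $E_i(\pi)=\sum_zq^\pi(z)|e(z)|$ in the model used for batch $i$. By Lemma 3 and the Cauchy–Schwarz inequality,
$$E_i(\pi)\lesssim H\Big(\iota\sum_{z\in\mathcal Z}\frac{d_\circ^\pi(z)}{N(z)}\Big)^{1/2}+H\xi. \tag{12}$$
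The choice of $n_\star$ ensures $H\xi\lesssim\sqrt{H^3SA\iota/K}\lesssim\varepsilon_i/C_\varepsilon$ for every batch that starts. The constants hidden in this proof do not depend on $C_\varepsilon$.

We prove by induction that
$$E_i(\pi)\le\big(\varepsilon_i+G(\pi)\big)/3\qquad\text{for all allowed }\pi. \tag{13}$$
For $i=1$, the sum in (12) is at most $3SH/n\le SH$, so (13) holds when $C_\varepsilon$ is large.

Assume (13) for $i$. Lemma 3 gives
$$\big(G(\pi)-\varepsilon_i\big)/3\le V^\star(x_1)-J(\pi)\le2G(\pi)+\varepsilon_i/3. \tag{14}$$
The occupancy measures form a convex set containing a point that is positive on $\mathcal Z$. The first-order condition for (4) is therefore
$$J(\pi)-J(\nu_i)+\frac{\varepsilon_i}{SAH}\Big(\sum_{z\in\mathcal Z}\frac{q^\pi(z)}{q^{\nu_i}(z)}-|\mathcal Z|\Big)\le0. \tag{15}$$

An optimal policy is allowed, by Lemma 4, and has $G=0$. Substituting it in (15) and using (14) gives $G(\nu_i)\le5\varepsilon_i$. Together with Lemma 3(b), this proves the claimed bound for batch $i$.

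For a general allowed $\pi$, (14) and (15) give
$$\sum_{z\in\mathcal Z}q^\pi(z)/q^{\nu_i}(z)\le2SAH\big(1+G(\pi)/\varepsilon_i\big).$$
After the batch, (3) and (6) give $N(z)\ge\max\{\iota,\,2^id^{\nu_i}(z)/2-\iota\}\ge2^iq^{\nu_i}(z)/6$. Inserting these bounds in (12) yields
$$E_{i+1}(\pi)\lesssim\frac{\varepsilon_i}{C_\varepsilon}\sqrt{1+G(\pi)/\varepsilon_i}\le\frac{\varepsilon_i+G(\pi)}{C_\varepsilon}.$$
Since $\varepsilon_i=\sqrt2\,\varepsilon_{i+1}$, this proves (13) for $i+1$ when $C_\varepsilon$ is large. ∎

## Appendix D: Proof of Theorem 3

In both parts we bound the average regret over a random MDP.

**Part (a).** Let every transition lead to a uniformly random state. At each state $x$ after the first step, an independent uniformly random action $a_x$ pays one. All other rewards are zero.

The first policy is independent of these choices, so $\mathbb E\sum_x(1-\pi^1(a_x|x))\ge S(H-1)/2$. States that are ever revised contribute at most $S(H-1)/4$ to this expectation. Each remaining state is visited with probability $1/S$ in every episode. The expected regret is thus at least $K(H-1)/4$.

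**Part (b).** Arrange a binary tree of depth $d$ over the first $d+1$ steps, with root $x_1$. At each internal node, an independent uniformly random ordered pair of distinct actions leads to the two children. All other actions lead to an absorbing state with no reward. The leaves are absorbing. One uniformly random leaf $y^\star$ pays one per step, so $V^\star(x_1)=H-d\ge H/2$.

Couple this run with a *null run* on the same tree in which no leaf pays. The two runs use the same policies up to and including the first episode that reaches $y^\star$.

Call an episode of the null run *lucky* if it reaches a leaf through at least $d/4$ nodes that have not yet been revised. Given the tree and the past, this has probability at most
$$Y=\sum_{\text{leaves }y}\ \sum_{U}\ \prod_{x\in U}\pi^1(a_{x,y}|x).$$
Here $U$ ranges over the sets of $d/4$ internal nodes on the path to $y$, and $a_{x,y}$ is the action at $x$ that follows this path. Independence gives $\mathbb EY\le4^dA^{-d/4}$. Hence some episode is lucky with probability at most $1/8$.

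In the null run, say that a node *prefers* a child if its revised rule moves to that child with probability greater than $1/2$. If there is no such child, or the node is never revised, let it prefer the left child. The null run is independent of $y^\star$, so the number of preferred edges on the path to $y^\star$ is $\mathrm{Bin}(d,1/2)$. It is at least $3d/4$ with probability at most $e^{-d/8}\le1/8$.

Let $\mathcal B$ be the event that $y^\star$ is reached and that, at its first visit, every revised node on its path follows the path with probability greater than $1/2$. If that visit is not lucky, more than $3d/4$ nodes on the path have been revised. The two preceding bounds therefore give $\Pr(\mathcal B)\le1/4$.

Outside $\mathcal B$, each episode after the first visit reaches $y^\star$ with probability at most $1/2$, because a revised node cannot change again. The expected number of visits to $y^\star$ is consequently at most $1+5K/8\le3K/4$. The expected regret is at least $(K/4)(H/2)=T/8$. ∎
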